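# Limits of Lower Bounds and Approximation for Linear Arrangement on Chordal Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quilliot and Rebaine gave a lower bound for the *Linear Arrangement* Problem (LAP) based on triangles and *Max Cut*, used it on interval graphs, and proposed extending their approach to chordal graphs. We determine how far such an extension can go. On chordal graphs with n nodes, the worst ratio between the optimal total edge length and their bound is Θ(n^{2/3}). No bound determined by neighbourhoods of a fixed radius has a smaller order of ratio, whatever its computing time. We then show that, for every rational α ≥ 1, total edge length has a polynomial time α-approximation on split graphs if and only if it has one on all graphs. The same holds for circle graphs. So, assuming the Small-Set Expansion Hypothesis and P ≠ NP, LAP has no constant factor approximation on chordal graphs or on circle graphs.**

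## I. Introduction

An *ordering* of a graph G = (X, E) is a bijection σ from X to {1, …, |X|}. The *Linear Arrangement* Problem (LAP) asks for an ordering of least total edge length

$$f(G,\sigma)=\sum_{(x,y)\in E}|\sigma(x)-\sigma(y)|.$$

We write OPT(G) for the minimum.

LAP is NP-hard [9]. General graphs admit an O(√(log n) log log n)-approximation [5, 8], and constant ratios are NP-hard under the Small-Set Expansion Hypothesis [17]; see [4] for recent work on hardness. On interval graphs, the problem remains NP-hard but has a 2-approximation [6].

Quilliot and Rebaine [15] introduced a lower bound which counts triangles and solves a *Max Cut* problem in each neighbourhood. They derived from it an ordering rule for interval graphs, studied further in [16]. They reported that the bound is often tight on small chordal graphs, and named chordal and circular graphs as the next classes to study. We know of no earlier worst-case analysis of the bound on chordal graphs, and of no earlier result excluding a constant approximation ratio for them.

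We show that there are two obstacles to this programme. The first is unconditional: every bound which only inspects neighbourhoods of a fixed radius loses a factor Ω(n^{2/3}) on chordal graphs. The bound of [15] loses no more, so it is optimal among such bounds up to a constant factor. The second concerns all polynomial time methods: chordal graphs admit exactly the same rational approximation ratios as general graphs. For circular graphs, the answer depends on the meaning of the term. The bound is within a constant factor on circular-arc graphs, while circle graphs are as hard as general graphs.

The closest earlier reductions deal with other objectives. *Max Cut* is NP-hard on split graphs and on path graphs [3], and cutwidth is NP-hard on split graphs [12]. *Max Cut* has an approximation scheme on interval graphs but, unless P = NP, none on chordal graphs [1]. Replicating nodes until the edges of an added clique become negligible is a familiar device in such reductions. For LAP the replicas take up room and may be interleaved, and the main step is to prove that interleaving them does not help.

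Section II fixes the notation. Section III bounds the loss of the *Max Cut* bound from above, and Section IV builds matching examples. Section V contains the reduction from general graphs.

## II. Notations, definitions, the Max Cut bound

Graphs are simple unless we call them multigraphs. We denote by Γ(x) the neighbour set of a node x and by d(x) its degree. For S ⊆ X, Cut(S) is the number of edges with exactly one end in S. An edge of length l leaves exactly l prefixes of an ordering, so

$$f(G,\sigma)=\sum_{S\text{ prefix of }\sigma}\mathrm{Cut}(S).\tag{E1}$$

**The bound.** Let Tr(G) be the number of triangles of G. Let V(x) be the minimum, over all partitions of Γ(x) into two parts, of the number of non-adjacent pairs lying in the same part. Computing V(x) is a *Max Cut* problem in the complement of the graph induced by Γ(x). Theorem 1 of [15] states that

$$\mathrm{OPT}(G)\ \ge\ B(G):=|E|+\mathrm{Tr}(G)+\sum_x V(x).$$

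In [15], |E| is subtracted from both sides, and f(G, σ) − |E| is called the *Global Break*. This subtraction can only worsen a ratio. So our negative results also hold for the Global Break. Our upper bounds concern total edge length.

**Local bounds.** The *r-ball* of x is the subgraph induced by the nodes at distance at most r from x, rooted at x. Two graphs are *r-equivalent* if some bijection between their nodes preserves the isomorphism type of the r-ball. An *r-local bound* is a real function β on connected chordal graphs such that:

- β(G) ≤ OPT(G) for every G;
- β(G) = β(G′) whenever G and G′ are r-equivalent.

We do not require β to be a sum over the nodes, or to be efficiently computable. If τ(x) is the number of edges inside Γ(x), then

$$B(G)=\sum_x\big(d(x)/2+\tau(x)/3+V(x)\big),\tag{E2}$$

so B is a 1-local bound.

**Models.** Take a multigraph with h edges, no loop and no isolated vertex, and subdivide its edges. We call the resulting h paths *lines*, and their vertices *points*. An *h-line model* of G assigns to each node x a non-empty connected set R(x) of points, so that two nodes are adjacent exactly when their sets meet. These models come from [2].

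Interval graphs have 1-line models, and circular-arc graphs have 2-line models. Chordal graphs are the graphs which have a model on a tree [10]. A tree with λ ≥ 2 leaves consists of at most 2λ − 3 lines.

We use three further classes:

- a *split graph* is a graph whose nodes can be partitioned into a clique and an independent set;
- a *directed path graph* is the intersection graph of the vertex sets of directed paths in an oriented tree;
- a *circle graph* is the intersection graph of chords of a circle.

Split graphs and directed path graphs are chordal.

## III. How much the Max Cut bound can lose

We first compare B with a degree bound of the classical kind (see [14]). Set

$$D(G)=\sum_x d(x)(d(x)+1).$$

**Lemma 1:** *Every graph G satisfies D(G) ≤ 12 B(G).*

**Proof:** Let x have degree d, and take a partition of Γ(x) which attains V(x). At least d²/4 − d/2 pairs lie inside its parts. At most τ(x) of them are edges, so τ(x) + V(x) ≥ d²/4 − d/2. The term of x in (E2) is therefore at least

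d/2 + (τ(x) + V(x))/3 ≥ d²/12 + d/3 ≥ d(d + 1)/12. □

### A. Graphs with Few Lines

The interval algorithms of [6, 15] sweep a line. We sweep all lines from both ends, and decide at each step which sweep advances.

**Theorem 1:** *Given an h-line model of G, one can compute in polynomial time an ordering σ such that f(G, σ) ≤ h·D(G) ≤ 12h·B(G).*

**Proof:** We build σ from left to right. Let S ≠ X be the set of placed nodes. From each end of each line, walk along the line to the first point which belongs to an unplaced node. If there is such a point, choose one such node as the *candidate* of this end. There are between 1 and 2h candidates.

The *score* of a candidate y is the number of edges (x, z) such that x ∈ S, z ∉ S and x is adjacent to y. We append a candidate of largest score.

We claim that, for every edge (x, z) with x ∈ S and z ∉ S, the node x is adjacent to some candidate. Take a point p of R(x) ∩ R(z) and a line P through p. Let I be the maximal subpath of P which contains p and lies in R(x). Then P has an end, seen from which no point before I belongs to an unplaced node:

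*Case 1: I contains an end of P.* We take that end.

*Case 2: I contains no end of P.* Since R(x) is connected, R(x) = I. So x was placed as the candidate of an end of P. That end had the required property when x was placed, and keeps it because the set of unplaced nodes only shrinks.

The walk from this end stops no earlier than the first point of I, and no later than p. It stops inside I, so its candidate is adjacent to x. This proves the claim.

It follows that Cut(S) is at most 2h times the score of the appended node y. Each unit of this score is a triple (x, y, z) in which y, z ∈ Γ(x) and σ(y) ≤ σ(z). Over the whole run, a given x starts at most d(x)(d(x) + 1)/2 such triples. So the scores of the appended nodes add up to at most D(G)/2. We conclude by (E1) and Lemma 1. □

In particular, OPT(G) ≤ 24 B(G) for circular-arc graphs.

**Remark:** Theorem 1 has no analogue for the Global Break. Attach three paths of t nodes to a common centre. Then B(G) − |E| = 1. In any ordering, the path of G between the first and last nodes misses one of the three legs. Each of the t nodes of this leg lies between the ends of an edge of that path. Hence OPT(G) − |E| ≥ t.

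### B. Arbitrary Chordal Graphs

We use the clique separator theorem [11]. In a chordal graph with non-negative node weights, one can find in polynomial time a non-empty clique whose removal leaves components of at most half the total weight each.

**Theorem 2:** *Given a chordal graph G with n nodes, one can compute in polynomial time an ordering σ such that f(G, σ) ≤ 36 n^{2/3} B(G).*

**Proof:** We may discard isolated nodes, so that n ≤ D(G). Give each node the weight w(x) = d(x)(d(x) + 1), degrees always being taken in G.

Let K be a non-empty clique, and let s be the sum of its degrees. Since d(x) + 1 ≥ |K| on K, we have w(K) ≥ s|K|. The Cauchy–Schwarz inequality gives w(K) ≥ s²/|K|. Multiplying these inequalities, we get

$$s\le w(K)^{2/3}.\tag{E3}$$

We show by induction on |Y| that the subgraph induced by any Y ⊆ X has an ordering whose prefix cuts all have at most 3w(Y)^{2/3} edges. Place first a clique separator K of this subgraph. Then place the remaining components one after the other, each ordered by induction. An edge which leaves a prefix either meets K or lies in the one component that the prefix splits. By (E3), the number of such edges is at most

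w(Y)^{2/3} + 3(w(Y)/2)^{2/3} ≤ 3w(Y)^{2/3}.

For Y = X, (E1) gives f(G, σ) ≤ 3n·D(G)^{2/3} ≤ 3n^{2/3}D(G). We conclude by Lemma 1. □

## IV. No local bound does better

We construct two r-equivalent chordal graphs with very different optima. One is obtained from the other by switching pairs of edges, as in the locality arguments of [7].

### A. The Construction

Let T be a tree whose vertices, called *sites*, have positive integer weights. Its *blow-up* replaces each site of weight w by a clique of w nodes, and joins the cliques of adjacent sites completely.

To get a model of the blow-up, subdivide every edge of T once, and give each node its own site together with the adjacent subdivision points. So the blow-up is chordal, and has a model with as many lines as T.

Fix r ≥ 1 and k = 2^p with p ≥ 1. Set

s = r + 1,  t = 2s,  M = tk³.

We build a tree T from three kinds of pieces.

- **Cables.** For 0 ≤ i ≤ p there are 4^i paths, the *cables of level i*, whose sites have weight k/2^i. A cable has t sites if i < p, and tk sites if i = p. The cables form a complete 4-ary hierarchy: the last site of a cable of level i < p is adjacent to the first sites of its four children, of level i + 1.
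- **Spares.** Each cable of level i < p has a *spare*, which is a new path of t sites of weight k/2^i.
- **Connectors.** A new site of weight 1, a *connector*, is attached to the first site of each spare. Another is attached to the first site of the cable of level 0. All connectors are joined into a path, in any order.

We obtain T′ from T as follows. For each cable u₁, …, u_t of level less than p, with spare v₁, …, v_t, we replace

(u_s, u_{s+1}) and (v_s, v_{s+1})  by  (u_s, v_{s+1}) and (v_s, u_{s+1}).

We call all four edges *switched*. If we delete from T′ the edges between connectors, the following components remain.

1. One path, made of a connector, the first half of the cable of level 0, and the second half of its spare.
2. For each cable of level less than p, a subdivided star with five legs, centred at the last site of the cable. One leg runs back through the second half of the cable and the first half of its spare, and ends at a connector. Each of the other legs is either a whole child of level p, or the first half of a child followed by the second half of that child's spare.

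Each component contains exactly one connector, so T′ is a tree. Let G and G′ be the blow-ups of T and T′. Both are connected and chordal.

### B. Comparing the Two Graphs

**Lemma 2:** *G and G′ are r-equivalent.*

**Proof:** Since r ≥ 1, the r-ball of a node is the blow-up of the r-ball of its site. So it suffices to compare the weighted r-balls of one site in T and in T′.

The part of the ball reached without crossing a switched edge is the same in both trees. The same sites are incident with a switched edge in both trees. Beyond such an edge, either tree continues with a half cable or a half spare, whose s > r sites have the weight of the site just left. The ball therefore continues with a path of the same length and the same weights in both trees. □

**Lemma 3:** *G and G′ have at most 7M nodes, and OPT(G′) ≤ 574M.*

**Proof:** For a site u other than a connector, let ω(u) be its weight. For a connector, let ω(u) be the weight of the cable or spare site to which it is attached. In each case, u and its neighbours have total weight at most 4ω(u). So the clique of u contributes at most 16ω(u)³ to D(G′).

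A cable of level i < p, its spare and their connectors comprise at most 2t + 2 ≤ 3t sites. Level p consists of M sites of weight 1. Hence

$$\sum_u\omega(u)^3\ \le\ \sum_{i<p}3t\,4^i\,(k/2^i)^3+M\ \le\ 7M.$$

So there are at most 7M nodes, and D(G′) ≤ 112M.

Delete from G′ the edges between connectors. Each remaining component has a model with at most five lines. By Theorem 1, these components have orderings of total cost at most 5·112M. Concatenate the orderings in the order of the connector path. Each deleted edge joins two consecutive components, so the deleted edges have total length at most 2·7M. The cost is at most 560M + 14M. □

**Lemma 4:** *OPT(G) ≥ k²M/8.*

**Proof:** We use the standard method of routing a complete graph (see [13]). Call *terminals* the M nodes of level p. For every ordering σ,

$$\sum_{\{x,y\}\text{ terminals}}|\sigma(x)-\sigma(y)|\ \ge\ \frac{M^3-M}{6}\ \ge\ \frac{M^3}{8}.\tag{E4}$$

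Join each pair of terminals by a random path of G: follow the path of T between their sites, and choose one node uniformly and independently in each clique. These paths only use cables.

Consider an edge of T between two cable sites, and let i be the level of its lower end in the hierarchy. At most M/4^i terminals lie below it, so at most M²/4^i pairs use it. It is blown up into at least (k/2^i)² edges, which are equally likely to be chosen. So each edge of G lies on at most M²/k² paths in expectation.

By the triangle inequality along the paths, the left side of (E4) is at most (M²/k²)·f(G, σ). The result follows. □

**Theorem 3:** *There is an absolute constant c > 0 with the following property. For all integers r ≥ 1, h ≥ 12 and n ≥ 112(r + 1), there is a connected chordal graph G, with at least one edge, at most n nodes and a model with at most h lines, such that every r-local bound β satisfies*

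$$\mathrm{OPT}(G)\ \ge\ c\cdot\min\{h,\ (n/r)^{2/3}\}\cdot\beta(G).$$

**Proof:** Let k be the largest power of 2 such that 3k² ≤ h and 14(r + 1)k³ ≤ n. The hypotheses give k ≥ 2. By maximality, either 12k² > h or 224rk³ > n. Hence

k² ≥ min{h, (n/r)^{2/3}}/37.

The graph G built above has at most 7M = 14(r + 1)k³ ≤ n nodes. The tree T has k² + (k² − 1)/3 leaves, so G has a model with at most 3k² ≤ h lines. Lemmas 2, 3 and 4 give

$$\beta(G)=\beta(G')\le \mathrm{OPT}(G')\le 574M\le \frac{4592}{k^2}\,\mathrm{OPT}(G).\qquad\square$$

Since B is 1-local, Theorems 1, 2 and 3 yield:

**Corollary 1:** *Among chordal graphs with at least one edge, at most n nodes and a model with at most h lines, the largest value of OPT(G)/B(G) is Θ(min{h, n^{2/3}}). With no restriction on the model, it is Θ(n^{2/3}). For each fixed r, no r-local bound has a worst-case ratio of smaller order.*

## V. Split graphs and circle graphs are as hard as general graphs

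We now consider methods which need not be local.

### A. Expansions

Let H = (Z, F) be a loopless multigraph with n ≥ 2 nodes and m ≥ 1 edges. Lengths and cuts in H count edges with their multiplicity. For an integer L ≥ 1, an *L-expansion* of H is any simple graph G built as follows:

- each v ∈ Z is replaced by L *copies*, and the nL copies are pairwise non-adjacent;
- each edge (u, v) ∈ F is replaced by one *hub*, adjacent to the 2L copies of u and v and to no other copy;
- the edges between hubs are arbitrary.

**Lemma 5:** *If L ≥ m, every L-expansion G of H satisfies OPT(G) ≤ L²·OPT(H) + 2nm²L.*

**Proof:** Let π be an optimal ordering of H. List the copies in n blocks of size L, in the order π. Insert the hub of (u, v) in the gap which follows the earlier of the blocks of u and v.

Give the copies the coordinates 1, …, nL, and give each hub the half-integer coordinate of its gap. In these coordinates, the 2L edges from the hub of (u, v) to copies have total length exactly L²|π(u) − π(v)|. The true length of each of these edges is larger by at most m. Over all hubs, this adds at most 2m²L.

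There are at most m²/2 edges between hubs, each of length at most nL + m ≤ (n + 1)L. We conclude because 2 + (n + 1)/2 ≤ 2n. □

### B. Rounding an Ordering of an Expansion

An arbitrary ordering of G may mix copies of different nodes. The next lemma recovers an ordering of H with no loss. Cutting a sequence into equal slots and decomposing into matchings is an idea of Shmoys and Tardos [18]. Here we also shift the slots cyclically, so that every prefix cut is accounted for.

**Lemma 6:** *From any ordering σ of an L-expansion G of H, one can compute in polynomial time an ordering π of H such that L²·f(H, π) ≤ f(G, σ).*

**Proof:** Number the copies 1, …, nL in the order σ, skipping the hubs. For an edge e = (u, v) of H, let a_e(t) be the number of copies of u or v among the first t copies. Set

$$g_e(t)=\min\{a_e(t),\,2L-a_e(t)\},\qquad g(t)=\sum_{e\in F}g_e(t).$$

Consider the prefix of σ which ends at copy t. Whether or not it contains the hub of e, at least g_e(t) edges between this hub and copies leave it. By (E1),

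g(1) + … + g(nL) ≤ f(G, σ).

So we can choose a shift ρ ∈ {1, …, L} such that the thresholds t_j = ρ + jL, for j = 0, …, n − 1, satisfy

$$\sum_{j=0}^{n-1}g(t_j)\le f(G,\sigma)/L.\tag{E5}$$

We divide the copies into n *slots* of size L. For 1 ≤ j ≤ n − 1, slot j holds the copies numbered t_{j−1} + 1, …, t_j. Slot 0 holds the first ρ copies and the last L − ρ copies.

Form a bipartite multigraph between Z and the slots, with one edge for each copy, joining its node to its slot. This multigraph is L-regular. By König's edge colouring theorem, it splits into L perfect matchings, which can be found in polynomial time. So the copies are partitioned into sets Q₁, …, Q_L, each of which contains exactly one copy of each node and exactly one member of each slot.

Reading Q_i in the order σ gives an ordering π_i of H. Let A_{ij} be the set of nodes whose copy in Q_i has number at most t_j. The sets A_{i0}, …, A_{i,n−1} are prefixes of π_i. Their sizes are 1, …, n if Q_i contains one of the first ρ copies, and 0, …, n − 1 otherwise. In both cases, every non-empty proper prefix appears exactly once. By (E1),

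$$f(H,\pi_i)=\sum_{j=0}^{n-1}\mathrm{Cut}(A_{ij}).\tag{E6}$$

Fix j and an edge e = (u, v). If e leaves A_{ij}, then Q_i contains one of the a_e(t_j) copies of u or v numbered at most t_j. It also contains one of the other 2L − a_e(t_j) copies of u or v. Since the sets Q_i are disjoint, this happens for at most g_e(t_j) indices i. Summing over e and j, and using (E6) and (E5), we get

$$\sum_{i=1}^{L}f(H,\pi_i)\le\sum_{j=0}^{n-1}g(t_j)\le f(G,\sigma)/L.$$

We take for π the best of the L orderings π_i. □

### C. The Reduction

**Theorem 4:** *Let 𝒞 be either the class of circle graphs, or the class of graphs which are both split and directed path graphs. Given a loopless multigraph H with at least one edge and an integer q ≥ 1, one can compute a graph G ∈ 𝒞, its intersection representation, and an integer Λ ≥ 1 such that:*

1. *Λ·OPT(H) ≤ OPT(G) ≤ Λ·(OPT(H) + 1/q);*
2. *every ordering σ of G can be turned into an ordering π of H with f(H, π) ≤ f(G, σ)/Λ.*

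*Both computations take time polynomial in q and in the numbers of nodes and edges of H.*

**Proof:** Let H have n nodes and m edges, and set L = 4qnm². By Lemma 5, every L-expansion of H has optimum at most L²(OPT(H) + 1/(2q)).

*Case 1: circle graphs.* Choose disjoint arcs of a circle, one for each node v of H. Draw L nested chords with both ends in the arc of v. These are the copies of v. The innermost chord cuts off a smaller arc J_v. Represent the hub of (u, v) by a chord from the interior of J_u to the interior of J_v, all endpoints being distinct.

No two copies cross. The hub of (u, v) crosses the copies of u and v and no other copy. So the circle graph G of these chords is an L-expansion of H. Lemmas 5 and 6 give the result with Λ = L².

*Case 2: split directed path graphs.* Let H′ be the L-expansion of H with no edge between hubs. It is bipartite. Let n′ and m′ be its numbers of nodes and edges, and set L′ = 4qn′m′². Let G be the L′-expansion of H′ in which the hubs form a clique. Then G is a split graph.

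Take a subdivided star with centre o and with one leg of L′ points for each node of H′. Orient the legs of one colour class of H′ towards o, and the other legs away from o. Represent the copies of a node by the single points of its leg. Represent the hub of (u, v) by o together with the legs of u and v. This is a directed path, since u and v have different colours. The intersection graph of these paths is G.

Set Λ = (LL′)². Applying Lemma 6 twice gives statement 2, and hence the first inequality of statement 1. Applying Lemma 5 twice gives

$$\mathrm{OPT}(G)\le L'^2\Big(\mathrm{OPT}(H')+\frac1{2q}\Big)\le\Lambda\Big(\mathrm{OPT}(H)+\frac1q\Big).\qquad\square$$

**Corollary 2:** *Let 𝒞 be either class of Theorem 4, or any class containing one of them, such as split graphs or chordal graphs. For total edge length:*

1. *For every rational α ≥ 1, LAP has a polynomial time α-approximation on 𝒞 if and only if it has one on all graphs.*
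2. *Let α(·) be non-decreasing and let ε > 0 be fixed. A polynomial time α(N)-approximation on the N-node graphs of 𝒞 yields a polynomial time (1 + ε)α(n^{O(1)})-approximation on all n-node graphs.*

**Proof:** Given H, we build G, run the algorithm on G and convert the result. If the algorithm has ratio α on G, we obtain π with

f(H, π) ≤ α·(OPT(H) + 1/q).

For statement 1, write α = a/b with positive integers a and b, and take q = a + 1. Then b·f(H, π) < a·OPT(H) + 1. By integrality, f(H, π) ≤ α·OPT(H). The converse is immediate.

For statement 2, take q = ⌈1/ε⌉ and use OPT(H) ≥ 1. □

Raghavendra, Steurer and Tulsiani [17] proved that, under the Small-Set Expansion Hypothesis, it is NP-hard to approximate the optimal value of LAP on edge-weighted graphs within any constant factor.

**Corollary 3:** *Assume the Small-Set Expansion Hypothesis and P ≠ NP, and let 𝒞 be as in Corollary 2. Then LAP has no polynomial time constant factor approximation on 𝒞. Moreover, no lower bound computable in polynomial time stays within a constant factor of OPT on 𝒞.*

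**Proof:** Take a weighted instance with n nodes, discard its loops, and scale its largest weight to n³. Replace each edge of weight w by ⌈w⌉ parallel edges, and call the result H. Before rounding, every ordering costs at least n³. Rounding adds at most n³. So the optimum changes by a factor of at most 2.

Apply Theorem 4 to H with q = 1. Then OPT(H) ≤ OPT(G)/Λ ≤ 2·OPT(H). A constant factor estimate of OPT(G), from above or from below, would thus give one for the weighted instance, contrary to [17]. □

## VI. Conclusion

The *Max Cut* bound of [15] stays within a constant factor of the optimal total length when the graph has a model with a bounded number of lines. On all chordal graphs its worst ratio is Θ(n^{2/3}), and inspecting neighbourhoods of any fixed radius cannot lower the exponent. Any constant factor approximation for chordal graphs, or for circle graphs, would give one for all graphs.

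Two questions remain. We have not shown that the ratio (n/r)^{2/3} of Theorem 3 can be attained by an r-local bound when r grows with n. Also, the tree in Theorem 4 has legs oriented both towards and away from its centre. Our reduction therefore does not cover rooted directed path graphs or strongly chordal graphs, where a constant ratio may still be possible.
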